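\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Validity of a Uniform Confidence Band for the Marginal Treatment Effect Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Tsuda, Jin, and Okui. The theorem describes the largest studentized error of a local quadratic estimator of the marginal treatment effect (MTE) function when the propensity score is estimated. A single bound on the regression weights reduces the error to a finite vector whose covariance is exactly stationary. We then apply Lindeberg's replacement argument and count the level crossings of a finite Gaussian sequence. The proof uses no Gaussian coupling, chaining, anti-concentration inequality, or theorem on the extremes of Gaussian processes. It covers the original assumptions, keeps the polynomial order of the intermediate approximations, and requires two continuous derivatives of the kernel instead of six.

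\bigskip
\noindent\textit{Keywords}: marginal treatment effect; uniform confidence band; generated regressor; Lindeberg method; level crossings.

\bigskip
\noindent\textit{JEL Classification}: C12, C14, C21, C26.
\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) function describes how the gain from a treatment varies with unobserved resistance to taking it \citep{HV05}. Questions about its shape call for a band that covers the whole function at once. \citet{TJO}, henceforth TJO, construct such a band with a critical value in closed form. Its validity rests on their Theorem 4, which approximates the distribution of the largest studentized estimation error.

This paper proves that theorem by elementary means. The proof in TJO, which is the only earlier one we know, has four stages. The estimator is linearized with a maximal inequality for empirical processes and a modification of the results of \citet{DEM06}. The supremum of the linear term is coupled to that of a Gaussian process by a theorem of \citet{CCK14b}. An entropy integral compares this process with a stationary one. Finally, the anti-concentration inequality of \citet{CCK14a} and a theorem of \citet{Pit96} yield the distribution. We use none of these results, and none of the lemmas in TJO.

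Our main observation is that five approximations can be made at once. We replace the estimated propensity score by the true one, the local design matrix by its limit, and the standard error by its limit. We also move the evaluation point to a grid and evaluate the variance normalization at each observation's own propensity score. Each change is a small perturbation of the weights on the regression errors. Given the instruments, there are only polynomially many such perturbations, up to a negligible rounding error. One inequality for a finite maximum therefore controls all of them.

What remains is a sum of independent vectors with an exactly stationary covariance. Its dimension is only slightly larger than the inverse of the bandwidth $h$. The condition $nh^6\to\infty$, which TJO already impose, then lets us use Lindeberg's argument in its crudest form.

The maximum of the resulting Gaussian vector can be handled directly. The probability of crossing a level in one step is computed from the length of a circular arc. Two nearby crossings force a normal variable with variance less than one to exceed the same level, so they are rare. A one-step recursion then gives the probability of no crossing.

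The next two subsections cover earlier work and notation. Sections \ref{framework}--\ref{band} recall the model, the estimator, and the band. Section \ref{asymptotic} states the assumptions, three lemmas, and the theorem, and Section \ref{conclusion} closes the paper. The appendices contain the complete proofs.

\subsection{Related literature}

The theorem and the band are due to TJO, whose argument builds on \citet{LOW17}. Limit laws for maximal deviations of kernel estimators were obtained by \citet{BR73} and \citet{Joh82}, and with polynomial accuracy by \citet{KP84}. \citet{KC26} is a recent example of the usual route through Gaussian processes. Treating a generated regressor as an index that ranges over a function class is the approach of TJO and of \citet{MRS12}. See \citet{Wu26} for recent work on regression with estimated covariates.

The individual devices in our proof are classical. Normalizing each observation by its own variance to obtain stationarity appears in \citet{GSV00}, \citet{LOW17}, and TJO. Those papers use it to compare two Gaussian processes, whereas we apply it to the data before any Gaussian approximation. Symmetrization and the bound for a finite maximum can be found in \citet{VW96}. The replacement argument is that of \citet{Lin22}; see \citet{Cha06} and \citet{CCK13} for sharper high-dimensional comparisons.

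Counting crossings on a grid follows \citet{CL67} and \citet{LLR83}, and our formula for one crossing is a quantitative form of Lemma 7.3.1 in the latter. The arc-length computation is in the spirit of \citet{Hot39} and \citet{Efr97}. The recursion proves a special case of the Poisson approximation of \citet{Che75} and \citet{AGG89}. In continuous time, \citet{Pit96} and \citet{KR97} obtain polynomial rates by bounding second factorial moments of crossing counts; \citet{Kra06} surveys this work. We use a discrete concavity argument in place of those bounds. Our contribution is the reduction that makes these elementary devices sufficient.

\subsection{Notation}

For a vector $y$, we write $|y|$, $\|y\|_1$, and $\|y\|_\infty$ for the Euclidean, sum, and maximum norms, and $y^\top$ for the transpose. For a function on $\mathbb R$, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. The constant $C$ does not depend on $n$ and may differ between occurrences. We write $x_n\asymp y_n$ when $x_n/y_n$ is bounded away from zero and infinity.

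\section{Framework}\label{framework}

We work in the model of TJO. The observed outcome is $Y=DY_1+(1-D)Y_0$, where the potential outcomes $Y_0$ and $Y_1$ are integrable. The instruments $Z$ include the covariates $X\in\mathbb R^d$. The treatment is $D=\mathbf 1\{V\le P(Z)\}$, where $P(Z)\in(0,1)$ is the propensity score and $V$ is uniform on $(0,1)$ and independent of $Z$.

\begin{assumption}\label{a:model}
For $j=0,1$, $Y_j=\beta_j^\top X+U_j$ with $E[U_j|X]=0$ and $E[U_j|X,V]=E[U_j|V]$. Given $X$, $(U_0,U_1,V)$ is independent of $Z$.
\end{assumption}

Put $\gamma:=\beta_1-\beta_0$ and $m(p):=\int_0^pE[U_1-U_0|V=v]\,dv$. Assumption \ref{a:model} gives $E[U_0|Z]=0$ and $E[D(U_1-U_0)|Z]=m(P(Z))$. Consequently,
\begin{equation}\label{model}
\tilde Y:=Y-\beta_0^\top X-\gamma^\top XP(Z)=m(P(Z))+\varepsilon,\qquad E[\varepsilon|Z]=0,
\end{equation}
and the MTE function is
\[
MTE(p,x):=E[Y_1-Y_0|V=p,X=x]=\gamma^\top x+m'(p).
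\]

\section{Estimation}\label{estimation}

The estimator combines the methods of \citet{CL09} and \citet{HUV06}. Let $(Y_i,X_i,Z_i,D_i)$, $i=1,\dots,n$, be i.i.d. Let $\hat P$, $\hat\beta_0$, and $\hat\gamma$ be preliminary estimators, which may be computed from the same sample. Write $P_i:=P(Z_i)$, $\hat P_i:=\hat P(Z_i)$, and $\hat Y_i:=Y_i-\hat\beta_0^\top X_i-\hat\gamma^\top X_i\hat P_i$.

For a kernel $K$ and a bandwidth $h=h_n$, set $\mathbf q(u):=(1,u,u^2)^\top$, $\mathbf K(u):=K(u)\mathbf q(u)$, and $e_2:=(0,1,0)^\top$. The slope at $p$ of the local quadratic regression of $\hat Y_i$ on $\hat P_i$ is
\begin{equation}\label{slope}
\hat\theta_1(p)=\frac1{nh^2}\sum_{i=1}^ne_2^\top\hat S(p)^{-1}\mathbf K\Big(\frac{\hat P_i-p}h\Big)\hat Y_i,
\qquad
\hat S(p):=\frac1{nh}\sum_{i=1}^n(\mathbf K\mathbf q^\top)\Big(\frac{\hat P_i-p}h\Big).
\end{equation}
The MTE estimator is $\widehat{MTE}(p,x):=\hat\gamma^\top x+\hat\theta_1(p)$.

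As usual for local quadratic fitting, the kernel is understood to have a nonsingular moment matrix $S:=\int\mathbf K\mathbf q^\top$. This is automatic for a nonnegative kernel, and TJO use it when they invert $\hat S(p)$ in their Appendix G.

\section{Uniform confidence band}\label{band}

The band covers $\mathcal P\times\mathcal X$, where $\mathcal P=[a_0,b_0]$ with $0<a_0<b_0<1$ and $\mathcal X\subset\mathbb R^d$ is a compact rectangle. Given a standard error $\hat s(p)/\sqrt{nh^3}$, define
\[
T_n(p,x):=\sqrt{nh^3}\,\frac{\widehat{MTE}(p,x)-MTE(p,x)}{\hat s(p)},\qquad
T_n^*:=\sup_{(p,x)\in\mathcal P\times\mathcal X}|T_n(p,x)|.
\]
Let $g(u):=uK(u)$ and $\lambda:=-\int gg''/\int g^2=\|g'\|_2^2/\|g\|_2^2>0$. Let $\ell_n$ be the largest solution of
\begin{equation}\label{ell}
(b_0-a_0)h^{-1}\sqrt\lambda\,(2\pi)^{-1}e^{-\ell_n^2/2}=1,
\end{equation}
and put $F_n(t):=\exp\big(-2e^{-t-t^2/(2\ell_n^2)}\big)$. The band of TJO is
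\[
\widehat{MTE}(p,x)\pm c_{1-\alpha}\frac{\hat s(p)}{\sqrt{nh^3}},\qquad
c_{1-\alpha}:=\big(\ell_n^2-2\log\log[(1-\alpha)^{-1/2}]\big)^{1/2}.
\]

\section{Asymptotic Theory}\label{asymptotic}

We first list the conditions. We then define a finite vector that approximates the estimation error and state the three lemmas that lead to the theorem.

Let $\mathbb P\subset(0,1)$ be an open interval containing $\mathcal P$, and let $f$ be the density of $P_i$ on $\mathbb P$. Define $w(p):=E[\varepsilon_i^2|P_i=p]f(p)$, $\kappa_2:=\int u^2K(u)\,du$, and
\[
s_n^2(p):=\frac1{h^3f^2(p)\kappa_2^2}E\Big[\varepsilon_i^2K^2\Big(\frac{P_i-p}h\Big)(P_i-p)^2\Big].
\]

\begin{assumption}\label{a:smooth}
On $\mathbb P$, the functions $f$ and $w$ are Lipschitz, $f$ is bounded away from zero, and $m$ has three bounded continuous derivatives. In addition, $E[\varepsilon_i^4+|X_i|^2\,|\,P_i]\le C$.
\end{assumption}

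\begin{assumption}\label{a:kernel}
$K$ is symmetric, twice continuously differentiable, and zero outside $[-L,L]$.
\end{assumption}

\begin{assumption}\label{a:first}
$\max_i|\hat P_i-P_i|=o_p(h^3)$, and $\Pr(\hat P\in\mathcal M)\to1$ for a VC-type class $\mathcal M$ with envelope $2$ (see Appendix \ref{app:vc}). Moreover, $|\hat\beta_0-\beta_0|+|\hat\gamma-\gamma|=O_p(n^{-1/2})$.
\end{assumption}

\begin{assumption}\label{a:h}
$h\asymp n^{-\eta}$ with $1/7<\eta<1/6$.
\end{assumption}

\begin{assumption}\label{a:se}
$\liminf_n\inf_{\mathcal P}s_n>0$, and $\sup_{\mathcal P}|\hat s^2-s_n^2|=O_p(n^{-c_0})$ for some $c_0>0$.
\end{assumption}

These conditions are implied by Assumptions 1--9 of TJO. Assumption \ref{a:model} is their model together with their Assumption 1. Assumption \ref{a:smooth} follows from their Assumptions 2--4 and 9.3.\footnote{TJO do not name the domain on which $w$ is Lipschitz. Their Appendix H uses the property on a neighborhood of $\mathcal P$, as we do.} Assumption \ref{a:first} consists of their Assumptions 6 and 9.1. Assumptions \ref{a:kernel}, \ref{a:h}, and \ref{a:se} follow from their Assumptions 5, 7, and 8, respectively.

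A change of variables shows that, uniformly on $\mathcal P$,
\begin{equation}\label{sn}
s_n^2(p)=\frac{\int g^2(u)w(p+hu)\,du}{f^2(p)\kappa_2^2}=\frac{w(p)\|g\|_2^2}{f^2(p)\kappa_2^2}+O(h).
\end{equation}
Hence $w$ is bounded away from zero on $\mathcal P$. After shrinking $\mathbb P$, the same is true on $\mathbb P$.

We now define the grid. Fix $\tau>0$ and set
\[
N:=\Big\lceil\frac{(b_0-a_0)n^\tau}h\Big\rceil,\qquad
\Delta:=\frac{b_0-a_0}{Nh}\asymp n^{-\tau},\qquad
p_j:=a_0+j\Delta h\quad(0\le j\le N).
\]
Throughout, $n$ is large and $\tau$ is small. The proofs impose finitely many upper bounds on $\tau$, which depend only on $\eta$, $c_0$, and $K$. In particular $\tau<\eta$, so that $h=o(\Delta)$.

With $\psi:=\sgn(\kappa_2)g/\|g\|_2$, define $W=(W_0,\dots,W_N)^\top$ by
\[
W_j:=\frac1{\sqrt{nh}}\sum_{i=1}^n\omega_{ij}\varepsilon_i,\qquad
\omega_{ij}:=\frac{\psi((P_i-p_j)/h)}{\sqrt{w(P_i)}},
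\]
where $\omega_{ij}:=0$ when the numerator vanishes. The vector $W$ has mean zero. Because $w$ is evaluated at $P_i$, it cancels from the covariance:
\begin{equation}\label{cov}
\Cov(W_j,W_k)=\frac1h\int\psi\Big(\frac{y-p_j}h\Big)\psi\Big(\frac{y-p_k}h\Big)dy=\rho((j-k)\Delta),
\end{equation}
where $\rho(s):=\int\psi(y)\psi(y+s)\,dy$. Let $G=(G_0,\dots,G_N)^\top$ be a centered normal vector with this covariance.

The first lemma takes us from the feasible statistic directly to $W$.

\begin{lemma}\label{lem:reduce}
Under Assumptions \ref{a:model}--\ref{a:se}, $T_n^*=\|W\|_\infty+O_p(\Delta\sqrt{\log n})$.
\end{lemma}

The second compares $W$ with its normal counterpart.

\begin{lemma}\label{lem:swap}
Under Assumptions \ref{a:model}--\ref{a:se}, for all $u>0$,
\[
\Pr(\|W\|_\infty\le u)\le\Pr(\|G\|_\infty\le u+\Delta)+C\Delta,
\]
and the same inequality holds with $W$ and $G$ interchanged.
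\end{lemma}

The third evaluates the normal probability.

\begin{lemma}\label{lem:max}
Under Assumptions \ref{a:kernel} and \ref{a:h}, uniformly for $t$ in any bounded interval,
\[
\Pr(\|G\|_\infty\le\ell_n+t/\ell_n)=F_n(t)+O(\Delta).
\]
\end{lemma}

Together, the lemmas give the main theorem of TJO.

\begin{theorem}[Tsuda, Jin, and Okui]\label{thm}
Under Assumptions \ref{a:model}--\ref{a:se}, uniformly for $t$ in any bounded interval,
\begin{multline*}
\Pr\bigg(\ell_n\bigg[\sup_{(p,x)\in\mathcal P\times\mathcal X}\sqrt{nh^3}\,\bigg|\frac{\widehat{MTE}(p,x)-MTE(p,x)}{\hat s(p)}\bigg|-\ell_n\bigg]<t\bigg)\\
=\exp\big(-2e^{-t-t^2/(2\ell_n^2)}\big)+o(1).
\end{multline*}
\end{theorem}

The sequence $t_n:=\ell_n(c_{1-\alpha}-\ell_n)$ is bounded and satisfies $F_n(t_n)=1-\alpha$. The coverage probability of the band therefore tends to $1-\alpha$.

\begin{remark}
The proof retains the polynomial accuracy that motivates the term $t^2/(2\ell_n^2)$. By Lemma \ref{lem:reduce}, $T_n^*-\|W\|_\infty=O_p(n^{-\tau/2})$. By Lemmas \ref{lem:swap} and \ref{lem:max}, $\Pr(\|W\|_\infty\le\ell_n+t/\ell_n)=F_n(t)+O(n^{-\tau/2})$. As in TJO, no rate is asserted for the $o(1)$ in the theorem itself, because Assumptions \ref{a:first} and \ref{a:se} give no rate for their exceptional probabilities.
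\end{remark}

\section{Conclusion}\label{conclusion}

We have proved the validity of the TJO band using only finite-dimensional normal distributions. The generated regressor, studentization, discretization, and nonstationarity are all handled by one bound on the regression weights. The reduction uses only that the estimator is linear in the outcomes, reproduces quadratics, and has local Lipschitz weights with a known limit. It may therefore be useful for other two-step smoothers.

\appendix

\section{Definition of VC-type classes}\label{app:vc}

A class $\mathcal M$ of measurable functions bounded by $2$ is of VC type with envelope $2$ if there are constants $A,\upsilon>0$ with the following property. For every finitely supported probability measure $Q$ and every $0<\epsilon\le1$, at most $(A/\epsilon)^\upsilon$ balls of $L^2(Q)$-radius $2\epsilon$ are needed to cover $\mathcal M$.

We use this at one scale only. Take $Q$ to be the empirical measure of $Z_1,\dots,Z_n$ and $\epsilon=n^{-5/2}/4$. Since $\max_i|r(Z_i)|\le\sqrt n\,\|r\|_{L^2(Q)}$, the class splits into at most $n^C$ cells such that
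\begin{equation}\label{cells}
\max_i|r(Z_i)-\tilde r(Z_i)|\le n^{-2}\quad\text{whenever $r$ and $\tilde r$ lie in the same cell.}
\end{equation}

\section{Proof of Lemma \ref{lem:reduce}}

For $p\in\mathcal P$, let $j(p)$ index a nearest grid point, and let $I_i(p):=\mathbf 1\{|P_i-p|\le(L+1)h\}$. Because $j(p)$ takes every value in $\{0,\dots,N\}$, it suffices to show that
\begin{equation}\label{goal}
\sup_{p,x}|T_n(p,x)-W_{j(p)}|=O_p(\Delta\sqrt{\log n}).
\end{equation}

\paragraph{Step 1: Local averages.}
Let $\phi$ be continuously differentiable with compact support, and let $B_i$ be either $1$ or $1+|X_i|+\varepsilon_i^2$. Let $J(p)$ be $(nh)^{-1}\sum_iB_i\phi((P_i-p)/h)$ minus its mean. Since $E[B_i^2|P_i]$ and $f$ are bounded, $E[J(p)^2]\le C/(nh)$ and $E[J'(p)^2]\le C/(nh^3)$. The fundamental theorem of calculus and the Cauchy--Schwarz inequality give
\begin{equation}\label{lln}
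E\sup_{\mathcal P}J^2\le E\int_{\mathcal P}\Big(\frac{J^2}{b_0-a_0}+2|JJ'|\Big)\le\frac C{nh^2}\le Ch^2.
\end{equation}
Choosing $\phi\ge\mathbf 1_{[-L-1,L+1]}$ shows that
\[
H:=\sup_{p\in\mathcal P}\frac1{nh}\sum_i(1+|X_i|+\varepsilon_i^2)I_i(p)\quad\text{satisfies}\quad E[H]\le C.
\]
Next take $B_i=1$ and $\phi(u)=u^kK(u)$ with $0\le k\le4$. The corresponding average has mean $f(p)\int\phi+O(h)$. When $\max_i|\hat P_i-P_i|\le h^3$, replacing $P_i$ by $\hat P_i$ changes the average by at most $Ch^2H$. Thus \eqref{lln} yields
\begin{equation}\label{gram}
\hat S(p)=f(p)S+O_p(h)\quad\text{uniformly on }\mathcal P.
\end{equation}

\paragraph{Step 2: The weights.}
Define
\[
\hat v(p):=\frac{\hat S(p)^{-1}e_2}{\hat s(p)},\qquad
v(p):=\frac{\sgn(\kappa_2)\,e_2}{\|g\|_2\sqrt{w(p)}},\qquad
\hat\omega_i(p):=\hat v(p)^\top\mathbf K\Big(\frac{\hat P_i-p}h\Big).
\]
The symmetry of $K$ gives $Se_2=\kappa_2e_2$. By \eqref{gram}, \eqref{sn}, and Assumption \ref{a:se}, $\sup_{\mathcal P}|\hat v-v|=O_p(h+n^{-c_0})=o_p(\Delta)$. Hence there are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ on which $\hat v$ is well defined and
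\[
\hat P\in\mathcal M,\qquad\max_i|\hat P_i-P_i|\le h^3,\qquad\sup_{\mathcal P}|\hat v-v|\le\Delta.
\]
We claim that, for a constant $C_1$, on $\Omega_n$ and for all $i$ and $p$,
\begin{equation}\label{weights}
|\hat v(p)|\le C_1,\qquad|\hat\omega_i(p)-\omega_{i,j(p)}|\le C_1\Delta I_i(p).
\end{equation}
The first bound holds because $v$ is bounded. For the second, both weights vanish when $I_i(p)=0$. Otherwise, use $v(p)^\top\mathbf K=\psi/\sqrt{w(p)}$ and make three replacements in $\hat\omega_i(p)$. Replacing $\hat v$ by $v$ costs at most $C\Delta$. Replacing $(\hat P_i-p)/h$ by $(P_i-p_{j(p)})/h$ costs at most $C(h^2+\Delta)$. Replacing $w(p)$ by $w(P_i)$ costs at most $Ch$. This proves \eqref{weights}.

\paragraph{Step 3: The bias.}
Let $m_p$ be the quadratic Taylor polynomial of $m$ at $p$. Local quadratic regression fits quadratics exactly, so \eqref{slope} returns $m'(p)$ when $\hat Y_i$ is replaced by $m_p(\hat P_i)$. By \eqref{model},
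\begin{equation}\label{decomp}
T_n(p,x)=\frac1{\sqrt{nh}}\sum_i\hat\omega_i(p)\varepsilon_i+\frac1{\sqrt{nh}}\sum_i\hat\omega_i(p)R_i(p)+\frac{\sqrt{nh^3}\,(\hat\gamma-\gamma)^\top x}{\hat s(p)},
\end{equation}
where $R_i(p):=[\hat Y_i-\tilde Y_i]+[m(P_i)-m_p(P_i)]+[m_p(P_i)-m_p(\hat P_i)]$. On $\Omega_n$ we have $|\hat\omega_i(p)|\le CI_i(p)$, and $I_i(p)=1$ implies
\[
|R_i(p)|\le C(1+|X_i|)\big(h^3+|\hat\beta_0-\beta_0|+|\hat\gamma-\gamma|\big).
\]
The last factor is $O_p(h^3)$ because $\eta<1/6$. The second term of \eqref{decomp} is therefore uniformly $\sqrt{nh}\,H\,O_p(h^3)=O_p(\sqrt{nh^7})$. The third is uniformly $O_p(h^{3/2})$. Since $\eta>1/7$, both are $o_p(\Delta)$ for small $\tau$.

\paragraph{Step 4: One finite maximum.}
Condition on $Z_1,\dots,Z_n$, and write $E_Z$ for the conditional expectation. By \eqref{model}, the $\varepsilon_i$ are now independent with mean zero. Let $\mathcal D\subset\mathbb R^n$ consist of the zero vector and of those vectors
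\[
\delta_i=z^\top\mathbf K\Big(\frac{r(Z_i)-p}h\Big)-\omega_{ij},\qquad r\in\mathcal M,\quad p\in\mathcal P,\quad z\in\mathbb R^3,\ |z|\le C_1,\quad0\le j\le N,
\]
that satisfy $|\delta_i|\le C_1\Delta I_i(p)$ for all $i$. This set depends only on $Z_1,\dots,Z_n$. By \eqref{weights}, on $\Omega_n$ it contains $(\hat\omega_i(p)-\omega_{i,j(p)})_{i\le n}$ for every $p$, regardless of how the preliminary estimators depend on the errors.

Split $\mathcal M$ as in \eqref{cells}, and split the ranges of $p$ and $z$ into polynomially many cells of diameter at most $n^{-2}$. For fixed $j$, each $\delta_i$ varies by at most $Cn^{-2}/h\le1/n$ within a product cell. Pick one member of $\mathcal D$ for each $j$ and each product cell that produces one. Together with zero, these form a set $\mathcal D_0\subset\mathcal D$ of size at most $n^C$, and every member of $\mathcal D$ is within $1/n$ of $\mathcal D_0$ in the maximum norm.

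Let $\varsigma_i$ be independent random signs. Then
\begin{align*}
E_Z\max_{\delta\in\mathcal D_0}\Big|\sum_i\delta_i\varepsilon_i\Big|
&\le2E_Z\max_{\delta\in\mathcal D_0}\Big|\sum_i\varsigma_i\delta_i\varepsilon_i\Big|\\
&\le2\sqrt{2\log(2|\mathcal D_0|)}\;E_Z\max_{\delta\in\mathcal D_0}\Big(\sum_i\delta_i^2\varepsilon_i^2\Big)^{1/2}
\le C\Delta\sqrt{nh\log n}\;E_Z\sqrt H.
\end{align*}
For the first inequality, subtract a conditionally independent copy of each $\varepsilon_i$, apply Jensen's inequality, and use the symmetry of the differences. For the second, fix the $\varepsilon_i$. Jensen's inequality and $\cosh y\le e^{y^2/2}$ bound the expected maximum by $s^{-1}\log(2|\mathcal D_0|)+(s/2)\max_\delta\sum_i\delta_i^2\varepsilon_i^2$ for every $s>0$, and we minimize over $s$. The third follows from $\sum_i\delta_i^2\varepsilon_i^2\le C_1^2\Delta^2nhH$.

Passing from $\mathcal D_0$ to $\mathcal D$ adds at most $n^{-1}\sum_i|\varepsilon_i|$ to the maximum. The resulting bound does not involve the choice of $\mathcal D_0$. Integrating it over $Z_1,\dots,Z_n$ gives
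\[
E\bigg[\mathbf 1_{\Omega_n}\sup_{p\in\mathcal P}\Big|\frac1{\sqrt{nh}}\sum_i\hat\omega_i(p)\varepsilon_i-W_{j(p)}\Big|\bigg]\le C\Delta\sqrt{\log n}+\frac C{\sqrt{nh}}.
\]
Markov's inequality and Step 3 now prove \eqref{goal}.\qed

\section{Proof of Lemma \ref{lem:swap}}

Take a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-u,u]$, vanishes outside $[-u-\Delta,u+\Delta]$, and satisfies $|\chi^{(k)}|\le C\Delta^{-k}$ for $k\le3$. Put $\Phi(y):=\prod_{j=0}^N\chi(y_j)$. Then
\begin{equation}\label{sandwich}
\mathbf 1\{\|y\|_\infty\le u\}\le\Phi(y)\le\mathbf 1\{\|y\|_\infty\le u+\Delta\}.
\end{equation}
Every third partial derivative of $\Phi$ is bounded by $C\Delta^{-3}$. Hence $\Phi(y+z)$ differs from its second-order Taylor expansion at $y$ by at most $C\Delta^{-3}\|z\|_1^3$.

Write $W=\sum_i\xi_i$ with $\xi_i:=(nh)^{-1/2}\varepsilon_i(\omega_{ij})_{j\le N}$. Realize $G$ as $\sum_i\zeta_i$, where the $\zeta_i$ are i.i.d.\ normal vectors, independent of the data, with the same mean and covariance as $\xi_i$. Replace $\xi_i$ by $\zeta_i$ one index at a time, and expand $\Phi$ around the sum of the other $n-1$ vectors. The terms of order at most two have equal expectations, so
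\[
|E\Phi(W)-E\Phi(G)|\le Cn\Delta^{-3}\big(E\|\xi_1\|_1^3+E\|\zeta_1\|_1^3\big).
\]
At most $2L/\Delta+1$ coordinates of $\xi_1$ are nonzero, so $E\|\xi_1\|_1^3\le C\Delta^{-3}(nh)^{-3/2}$. Each coordinate of $\zeta_1$ has variance $1/n$, so $E\|\zeta_1\|_1^3\le CN^3n^{-3/2}\le C(\Delta h)^{-3}n^{-3/2}$. Therefore
\[
|E\Phi(W)-E\Phi(G)|\le C\Delta^{-6}(nh^6)^{-1/2}.
\]
Since $\eta<1/6$, this is at most $C\Delta$ for small $\tau$. Both inequalities follow from \eqref{sandwich}.\qed

\section{Proof of Lemma \ref{lem:max}}

Let $u:=\ell_n+t/\ell_n$. All bounds below are uniform for bounded $t$. By \eqref{ell}, $e^{-u^2/2}\asymp h$ and $u^2\asymp\log n$. For $1\le j\le N$, define the crossing event
\[
A_j:=\{G_{j-1}\le u<G_j\}\cup\{G_{j-1}\ge-u>G_j\},
\]
and let $\mu:=\Pr(A_j)$, which does not depend on $j$. We have $\|G\|_\infty\le u$ if and only if $|G_0|\le u$ and no $A_j$ occurs. Since $\Pr(|G_0|>u)\le2e^{-u^2/2}=O(\Delta)$, it suffices to find the probability that no $A_j$ occurs.

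The function $\rho$ is even and vanishes for $|s|\ge2L$. Because $\rho''(s)=\int\psi(y-s)\psi''(y)\,dy$, it has four continuous derivatives, with $\rho(0)=1$ and $\rho''(0)=-\lambda$. Also, $|\rho(s)|<1$ for $s\ne0$. Indeed, equality in the Cauchy--Schwarz inequality would give $\psi(\cdot+s)=\pm\psi$, which is impossible for a nonzero function with compact support.

\paragraph{Step 1: One crossing.}
Let $\vartheta:=\arccos\rho(\Delta)=\sqrt\lambda\,\Delta\,(1+O(\Delta^2))$. In polar coordinates, $(G_{j-1},G_j)$ is distributed as $(\varrho\cos\Theta,\varrho\cos(\Theta-\vartheta))$. Here $\Theta$ is a uniform angle, independent of $\varrho$, and $\Pr(\varrho>y)=e^{-y^2/2}$.

Given $\varrho>u$, the events $\{G_{j-1}>u\}$ and $\{G_j>u\}$ are two arcs of length $2\arccos(u/\varrho)<\pi$, one being the other rotated by $\vartheta$. The part of the second outside the first has length $\min\{\vartheta,2\arccos(u/\varrho)\}$. This equals $\vartheta$ once $\varrho\ge u/\cos(\vartheta/2)$. Counting both signs, we obtain
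\[
\frac\vartheta\pi\exp\Big(-\frac{u^2}{2\cos^2(\vartheta/2)}\Big)\le\mu\le\frac\vartheta\pi e^{-u^2/2}.
\]
Since $u^2\vartheta^2=O(\Delta)$ and $N\Delta=(b_0-a_0)/h$, equation \eqref{ell} gives
\begin{equation}\label{one}
\mu\le C\Delta h,\qquad N\mu=2e^{(\ell_n^2-u^2)/2}(1+O(\Delta))=2e^{-t-t^2/(2\ell_n^2)}+O(\Delta).
\end{equation}

\paragraph{Step 2: Two crossings.}
Let $M:=\lceil2L/\Delta\rceil$. We show that, for some $c>0$ depending only on $K$,
\begin{equation}\label{two}
\nu:=\max_{0<j-i\le M}\Pr(A_i\cap A_j)\le CMh^{1+c}.
\end{equation}
A centered normal variable with variance at most $1-c$ exceeds $u$ in absolute value with probability at most $2e^{-(1+c)u^2/2}\le Ch^{1+c}$. It is therefore enough to cover $A_i\cap A_j$ by $O(M)$ events of this kind.

Choose $s_0>0$ such that $\rho''\le-\lambda/2$ on $[0,s_0]$, and put $\lambda_4:=\|\psi''\|_2^2$. By the properties of $\rho$, there is $c\in(0,1)$ with
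\[
\inf_s\rho(s)\ge-1+2c,\qquad\sup_{s\ge s_0}\rho(s)\le1-2c,\qquad c\le\lambda^2/(4\lambda_4).
\]
On $A_i\cap A_j$, both $|G_i|$ and $|G_j|$ exceed $u$. If the signs differ, then $|G_i-G_j|/2>u$, and $(G_i-G_j)/2$ has variance at most $1-c$. If the signs agree and $(j-i)\Delta>s_0$, the same is true of $(G_i+G_j)/2$.

It remains to treat equal signs when $(j-i)\Delta\le s_0$. By symmetry, suppose that $G_i>u$, $G_{j-1}\le u$, and $G_j>u$. The sequence $G_i,\dots,G_j$ is then not concave, so for some $i<k<j$,
\[
\Gamma_k:=\frac{G_{k-1}-2G_k+G_{k+1}}{\Delta^2}>0,\qquad\text{and hence}\qquad G_i+\frac\lambda{2\lambda_4}\Gamma_k>u.
\]
To bound the variance of the last variable for each fixed $k$, use the identity
\[
\frac{\phi(y-\Delta)-2\phi(y)+\phi(y+\Delta)}{\Delta^2}=\int_{-1}^1(1-|s|)\phi''(y+s\Delta)\,ds.
\]
With $\phi=\rho$ and $y=(k-i)\Delta$, it gives $\Cov(G_i,\Gamma_k)\le-\lambda/2$. With $\phi=\psi$, the squared $L^2$ norm of the left side is $\Var(\Gamma_k)$ by \eqref{cov}, so $\Var(\Gamma_k)\le\lambda_4$. Therefore
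\[
\Var\Big(G_i+\frac\lambda{2\lambda_4}\Gamma_k\Big)\le1-\frac{\lambda^2}{2\lambda_4}+\frac{\lambda^2}{4\lambda_4}\le1-c.
\]
There are fewer than $M$ values of $k$, and \eqref{two} follows.

\paragraph{Step 3: No crossing.}
Let $\mathcal E_j$ be the event that none of $A_1,\dots,A_j$ occurs, which is the sure event for $j\le0$. Put $\pi_j:=\Pr(\mathcal E_j)$, so that $\pi_{j-1}-\pi_j=\Pr(A_j\cap\mathcal E_{j-1})$. Because $\rho$ vanishes on $[M\Delta,\infty)$, the events $A_j$ and $\mathcal E_{j-M-1}$ are independent. A union bound over the at most $M$ intervening indices gives
\[
0\le\mu\pi_{j-M-1}-\Pr(A_j\cap\mathcal E_{j-1})\le M\nu,\qquad0\le\pi_{j-M-1}-\pi_{j-1}\le M\mu.
\]
Thus $|\pi_j-(1-\mu)\pi_{j-1}|\le M(\nu+\mu^2)$. Iterating and using \eqref{one} and \eqref{two}, we get
\[
|\pi_N-(1-\mu)^N|\le NM(\nu+\mu^2)\le C(\Delta^{-3}h^c+h)=O(\Delta)
\]
for small $\tau$. Finally, \eqref{one} gives $(1-\mu)^N=e^{-N\mu}+O(N\mu^2)=F_n(t)+O(\Delta)$.\qed

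\section{Proof of Theorem \ref{thm}}

By Lemma \ref{lem:reduce}, $\big|T_n^*-\|W\|_\infty\big|<\sqrt\Delta$ with probability tending to one. Let $u:=\ell_n+t/\ell_n$. Lemma \ref{lem:swap} gives, uniformly for bounded $t$,
\[
\Pr\big(\|G\|_\infty\le u-2\sqrt\Delta\big)-o(1)\le\Pr(T_n^*<u)\le\Pr\big(\|G\|_\infty\le u+2\sqrt\Delta\big)+o(1).
\]
By Lemma \ref{lem:max}, the two bounds equal $F_n(t\mp2\ell_n\sqrt\Delta)+o(1)$. We have $\ell_n\sqrt\Delta\to0$, and the derivatives $F_n'$ are uniformly bounded on bounded intervals. Both bounds are therefore $F_n(t)+o(1)$.\qed

\end{document}
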